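# Online Allocation of Virtual Machines Without Small Requests: Asymptotically Optimal Revenue–Capacity Trade-offs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online allocator of virtual machines can guarantee a fraction $\rho$ of the offline linear programming revenue if it may exceed the data center capacities. Hao, Kodialam, Lakshman and Mukherjee gave a logarithmic bound on the required utilization for $\rho=1-1/e$ and vanishingly small requests. We determine the optimal utilization, including its leading constant, for every fixed $\rho\in(0,1)$ and every request size up to a full capacity. Suppose that a request uses at most $d$ capacity constraints and at most a fraction $s$ of each, and that its revenue lies between its total demand and $\Lambda$ times its smallest positive demand. Put**

$$B(z)=\frac{s\ln(d^{1-z}\Lambda^{z})}{\ln(1+zs/\rho)}.$$

**As $\Lambda\to\infty$, the optimal utilization is $(1+o(1))B(1)$ for deterministic algorithms. For randomized algorithms facing an oblivious adversary it is $(1+o(1))\inf_{0<z\le1}B(z)$. When $s=O(1/\ln\Lambda)$, we also obtain the asymptotically optimal competitive ratios without capacity violation.**

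## I. Introduction

A provider that operates many data centers has to accept or refuse each request for virtual machines (VMs) before seeing the next. An accepted request may hold several resources, at several locations, for many time slots. No online policy can secure a constant share of the offline revenue on all such inputs, so it is natural to ask how much extra capacity makes up for not knowing the future.

Hao et al. [1] proposed a primal-dual allocator that earns a fraction $1-1/e$ of the offline revenue. With one resource and one location per request, its utilization is at most $\ln(1+(e-1)\Lambda)$, where $\Lambda$ is the longest duration times a bound on the price per unit of resource. The analysis requires every request to be negligible compared with a data center, which is restrictive when data centers are small. It also leaves open whether either guarantee is best possible.

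In this paper we remove the assumption and find the optimal trade-off to leading order as $\Lambda\to\infty$. The main features of the result are as follows.

**More revenue or less capacity:** For small requests, utilization $(1-1/e+o(1))\ln\Lambda$ suffices for the revenue guaranteed in [1]. Utilization $(1+o(1))\ln\Lambda$ suffices for a fraction $1-o(1)$ of the offline revenue.

**Large requests:** A request may take any fraction $s\le1$ of a capacity. For each fixed revenue fraction and each $s$, our upper and lower bounds have the same leading constant.

**The value of randomization:** We determine the optimal constant for randomized algorithms too. It is smaller than the deterministic one exactly when an explicit threshold is crossed. The randomized lower bound is the main technical contribution.

**Allocation within capacity:** For $s=O(1/\ln\Lambda)$, the same algorithms attain the optimal competitive ratios up to a factor $1+o(1)$ without exceeding any capacity.

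We define the problem in Section II, give the algorithms in Section III and analyze them in Section IV. Section V proves the lower bounds and ends with the main result, Theorem 5.3. Section VI treats two constrained versions.

## II. Problem Definition

We use the model of [1]. A *cell* $j=(i,r,t)$ consists of a location $i$, a resource $r\in R$ and a time slot $t$, and has capacity $c_j$. A VM of class $k$ needs $g(k,r)$ units of resource $r$ and pays $p(k)$ per slot.

Request $\ell$ asks for $N(\ell,k)$ VMs of each class $k$ during a set $T(\ell)$ of slots, which need not be consecutive. Its revenue is $v_\ell=|T(\ell)|\sum_kN(\ell,k)p(k)$. It comes with a set $\mathcal P_\ell$ of permitted mappings of its VMs to locations. Mapping $P$ puts demand $a_{Pj}$ on cell $j$, and we write $j\in P$ if $a_{Pj}>0$. The total demand $V_\ell=\sum_ja_{Pj}$ is the same for all $P\in\mathcal P_\ell$.

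We describe inputs by three parameters: $s\in(0,1]$, an integer $d$, and $\Lambda$. For all $\ell$, $P\in\mathcal P_\ell$ and $j\in P$ we require

$$a_{Pj}\le s\,c_j,\qquad |\{j':j'\in P\}|\le d,\qquad V_\ell\le v_\ell\le\Lambda\,a_{Pj}.\tag{1}$$

The inequality $V_\ell\le v_\ell$ is a choice of monetary unit and follows from the scaling used in [1]. The last condition implies that a mapping uses at most $\Lambda$ cells, so we take $d\le\Lambda$. Put

$$\theta=\Lambda/d,\qquad H=\ln\Lambda .$$

For example, (1) covers requests for one unit of a single resource during at most $d$ slots, at prices in $[1,\theta]$.

The bound in [1] is stated in terms of $\Lambda_0=\overline L\,\overline P/(\underline G|R|)$. Here $\overline L$ is the longest duration, $\overline P=\max_kp(k)$ and $\underline G=\min_{k,r}g(k,r)$. If every location used by a mapping receives at least a fraction $1/W$ of its VMs, we may take $\Lambda=W|R|\Lambda_0$. So $\Lambda=\Lambda_0$ for one resource and one location per request. In general some correction to $\Lambda_0$ is necessary, as Section V-A shows.

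### A. Offline Benchmark

As in [1], the benchmark $Z^*$ is the value of the linear program

$$\max\sum_{\ell,P}v_\ell X^\ell_P\quad\text{subject to}\quad\sum_{P\in\mathcal P_\ell}X^\ell_P\le1\ \ \forall\ell,\qquad\sum_{\ell,P}a_{Pj}X^\ell_P\le c_j\ \ \forall j,\qquad X\ge0 .$$

Its dual minimizes $\sum_\ell\pi_\ell+\sum_jc_j\delta_j$ over $\pi,\delta\ge0$, subject to

$$\pi_\ell+\sum_ja_{Pj}\delta_j\ge v_\ell\qquad\forall\ell,\ P\in\mathcal P_\ell.\tag{2}$$

### B. Performance Guarantee

The *utilization* of a cell is the demand placed on it divided by its capacity. An algorithm is *$[\rho,U]$-competitive* if, on every fixed input satisfying (1), its expected revenue is at least $\rho Z^*$ and no utilization ever exceeds $U$. For a randomized algorithm, the bound $U$ must hold for every outcome of its random choices.

Let $U_{\rm det}$ and $U_{\rm rand}$ be the infimum of the achievable $U$ for deterministic and randomized algorithms, given $\rho,s,d,\Lambda$. Define

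$$\kappa=\frac\rho s,\qquad B(z)=\frac{s\ln(d\theta^z)}{\ln(1+z/\kappa)},\qquad B^*=\inf_{0<z\le1}B(z).$$

The inequalities $y/(1+y)\le\ln(1+y)\le y$ give

$$\rho\Big(\ln\theta+\frac{\ln d}z\Big)\le B(z)\le(\rho+zs)\Big(\ln\theta+\frac{\ln d}z\Big),\tag{3}$$

and hence

$$\rho H\le B^*\le B(1)\le(\rho+s)H.\tag{4}$$

## III. Online VM Allocation Algorithms

The deterministic algorithm, shown in Figure 1, keeps the placement rule of [1] and changes the dual update. The update has two parameters, with $0<\rho\le\sigma<1$. Moving $\sigma$ towards one makes the dual variables start more slowly and then grow faster.

> **Deterministic Allocator $(\rho,\sigma)$**
>
> Start with $\delta_j=0$ for all $j$, and write $f_j=\sigma\delta_j+1-\sigma$. For each request $\ell$:
>
> 1. Find $P\in\mathcal P_\ell$ minimizing $w=\sum_ja_{Pj}\delta_j$.
> 2. If $w\ge v_\ell$, reject the request and set $\pi_\ell=0$.
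> 3. Otherwise place it at $P$, set $\pi_\ell=v_\ell-w$, and increase each $\delta_j$ by $a_{Pj}f_j/(\rho c_j)$.

*Fig. 1. The deterministic algorithm.*

The randomized algorithm, shown in Figure 2, simulates the deterministic one on small pieces of the requests and rounds the outcome. Its parameter $\eta\in(0,1)$ must satisfy $\rho\le(1-\eta)^2$.

> **Randomized Allocator $(\rho,\eta,U)$**
>
> Let $Q=\lceil1/(\eta\kappa)\rceil$. Maintain a simulation of Deterministic Allocator $(\rho/(1-\eta),\,1-\eta)$. For each request $\ell$:
>
> 1. Give the simulation $Q$ copies of $\ell$, with demands and revenue divided by $Q$. Call these its pieces.
> 2. Choose one piece uniformly at random. If the simulation placed it at $P$, *nominate* $P$. Otherwise reject $\ell$.
> 3. Place $\ell$ at the nominated mapping if all utilizations remain at most $U$. Otherwise reject $\ell$.

*Fig. 2. The randomized algorithm. Steps 2 and 3 do not affect the simulation.*

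Both algorithms access $\mathcal P_\ell$ only through minimum weight mappings. Unlike the algorithm of [1], they use bounds on the input to set their parameters optimally. The first uses $\Lambda$, and the second uses $s$, $d$ and $\Lambda$.

## IV. Approximation Guarantee

We analyze the deterministic algorithm in three steps and then bound the loss due to rounding.

### A. Dual Feasibility

Step 1 finds a mapping of minimum weight, so $\pi_\ell=(v_\ell-w)^+$ satisfies (2) for every mapping of request $\ell$. The variables $\delta_j$ never decrease, so (2) continues to hold.

### B. Primal to Dual Ratio

A rejection changes neither objective. An acceptance earns $v_\ell$ and raises the dual objective by

$$v_\ell-w+\frac{\sigma w+(1-\sigma)V_\ell}{\rho}\le\frac{v_\ell}\rho-\Big(\frac\sigma\rho-1\Big)(v_\ell-w)\le\frac{v_\ell}\rho .$$

Here we used $V_\ell\le v_\ell$, $\sigma\ge\rho$ and $w<v_\ell$. By weak duality, the revenue is at least $\rho Z^*$.

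### C. Utilization

A placement that adds $y\le s$ to the utilization $u_j$ multiplies $f_j$ by $1+\sigma y/\rho$. By concavity of the logarithm, this factor is at least $(1+\sigma s/\rho)^{y/s}$. Thus at all times

$$f_j\ge(1-\sigma)(1+\sigma s/\rho)^{u_j/s}.\tag{5}$$

Just before a placement at $P$ we have $w<v_\ell$. By (1), this implies

$$\sum_{j\in P}\delta_j<\Lambda,\qquad\text{and so}\qquad\sum_{j\in P}f_j\le\sigma\Lambda+(1-\sigma)d\le\Lambda.\tag{6}$$

In particular $f_j<\sigma\Lambda+1-\sigma$ just before the last placement on cell $j$, and that placement adds at most $s$ to $u_j$. Combining this with (5) proves the following.

**Theorem 4.1:** *For $0<\rho\le\sigma<1$, Deterministic Allocator is $[\rho,U]$-competitive with*

$$U=s+\frac{s\ln\big(1+\sigma\Lambda/(1-\sigma)\big)}{\ln(1+\sigma s/\rho)} .$$

The choice $\sigma=\rho=1-1/e$ and the limit $s\to0$ recover the expression $\ln(1+(e-1)\Lambda)$ of [1].

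### D. Loss Due to Rounding

Splitting requests does not change $Z^*$, and the pieces satisfy (1) with $s/Q$ in place of $s$. The simulation therefore earns at least $\rho Z^*/(1-\eta)$. For the simulation, (5) reads

$$f_j\ge\eta\,e^{\gamma u_j/s},\qquad\text{where}\quad\gamma=Q\ln\Big(1+\frac{(1-\eta)^2}{\kappa Q}\Big)\ge\frac{(1-\eta)^3}\kappa .$$

The last inequality uses $1/(\kappa Q)\le\eta$ and $\ln(1+y)\ge y(1-y)$.

Fix $z\in(0,1]$ and a piece of request $\ell$ that the simulation places at $P$. Take the values $f_j$ and $u_j$ just before this placement. They are not random.

Let $S_j$ be the utilization that cell $j$ would have if all nominations before request $\ell$ were accepted. Then $S_j/s$ is a sum of independent variables in $[0,1]$, and $\mathbb ES_j\le u_j$. Each such variable $\xi$ satisfies $\mathbb E(1+z\gamma)^\xi\le1+z\gamma\,\mathbb E\xi$ by convexity. Hence

$$\mathbb E(1+z\gamma)^{S_j/s}\le e^{z\gamma u_j/s}\le(f_j/\eta)^z .$$

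Whether this piece is chosen is independent of the $S_j$. If it is chosen, Step 3 rejects only when $S_j>U-s$ for some $j\in P$. By Markov's inequality, (6) and the concavity of $y^z$, this has probability at most

$$(1+z\gamma)^{-(U-s)/s}\sum_{j\in P}(f_j/\eta)^z\le(1+z\gamma)^{-(U-s)/s}\,\frac{d\theta^z}{\eta}.\tag{7}$$

We have $\ln(1+z\gamma)\ge(1-\eta)^3\ln(1+z/\kappa)$, so the value of $U$ below makes (7) at most $\eta$. The expected revenue is then at least $1-\eta$ times that of the simulation.

**Theorem 4.2:** *Let $0<z\le1$, $0<\eta<1$ and $0<\rho\le(1-\eta)^2$. Randomized Allocator is $[\rho,U]$-competitive when run with*

$$U=s+\frac{s\big(\ln(d\theta^z)+2\ln(1/\eta)\big)}{(1-\eta)^3\ln(1+zs/\rho)} .$$

## V. Limits on Online Allocation

Our hard inputs have one location and one resource, with capacity $1/s$ in every slot. Each request is for one VM of unit size.

Let $J=\lfloor\Lambda\rfloor$. For an integer $v\in[1,J]$, a *batch of revenue $v$* consists of $\lceil1/s\rceil$ identical requests. Each uses $\min(v,d)$ slots at price $v/\min(v,d)\in[1,\theta]$, so (1) holds.

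The linear program can earn $v/s$ from a batch, and it can do so integrally if $1/s$ is an integer. In that case all lower bounds in this section also hold against the integral offline optimum.

Fix a $[\rho,U]$-competitive algorithm. The *load* of a slot is the number of accepted requests that use it. It never exceeds $b=\lfloor U/s\rfloor$.

### A. Rising Revenues

Present batches of revenue $v=1,\dots,J$, where batch $v$ uses slots $1,\dots,\min(v,d)$. All of them use slot 1, so at most $b$ requests are accepted.

The input could end after any batch. Hence the expected revenue $E_v$ after batch $v$ is at least $\kappa v$. With $E_0=0$, we get

$$b\ge\sum_{v=1}^J\frac{E_v-E_{v-1}}v=\frac{E_J}J+\sum_{v<J}\frac{E_v}{v(v+1)}\ge\kappa\sum_{v=1}^J\frac1v\ge\kappa H .$$

Now suppose that the algorithm is deterministic, and let $F_i$ be the revenue of its first $i$ acceptances. If the next acceptance belongs to batch $v$, the guarantee after batch $v-1$ gives $F_i\ge\kappa(v-1)$. Therefore

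$$F_{i+1}+\kappa\le(1+1/\kappa)(F_i+\kappa).$$

Since $F_0=0$ and the final revenue is at least $\kappa J$, we obtain $(1+1/\kappa)^b\ge J+1>\Lambda$.

**Lemma 5.1:** *Every $[\rho,U]$-competitive algorithm has $b\ge\kappa H$. Every deterministic one has $U\ge B(1)$.*

Renaming the slots as locations gives an equivalent input with a single time slot. For $\Lambda=d$ that input has $\Lambda_0=1$, yet it forces $U\ge\rho\ln d$ however small $s$ is. Theorem 4.1 of [1] therefore cannot hold as stated for requests spread over many locations. This is why we work with $\Lambda$.

### B. A Random Input

Against a randomized algorithm, the input cannot single out the heavily loaded slots. Instead we make each request a large random sample of slots, so that the algorithm cannot avoid them.

Assume $H\ge2$ and $b\le H^2$, and fix an integer $m$ with $H\le m\le d$. Take $m$ disjoint *rows* of $J$ slots each, all initially *live*. The input has phases $n=J,J-1,\dots,m+1$. During phase $n$ each row has $n$ live slots, and the following round is repeated.

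1. Sample one live slot from each row, uniformly and independently.
2. Present a batch of revenue $v_n=\lfloor mJ/n\rfloor\in[m,J]$. It uses the $m$ sampled slots and $\min(v_n,d)-m$ further slots, outside the rows, that are reserved for this phase.
3. With probability $1/H$, independently of everything so far, declare the round *closing*. In that case the sampled slots cease to be live and the phase ends.

This input is finite with probability one and does not depend on the algorithm. Put $\lambda=\sum_{n=m+1}^J1/n$, so that $\ln(\Lambda/m)-1\le\lambda\le H$. The closing batches use disjoint sets of slots, and $v_n\ge(1-1/m)mJ/n$. Thus

$$Z^*\ge(1-1/H)\,mJ\lambda/s .$$

Give each request accepted in phase $n$ the weight $1/n$. The algorithm's revenue is at most $mJ$ times the total weight.

Let $M$ be the weight accepted in rounds that are not closing. Step 3 comes after the algorithm's decisions, so $\mathbb EM$ is $1-1/H$ times the expected total weight. Consequently $\mathbb EM\ge(1-1/H)^2\kappa\lambda$.

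Fix $\mu$ with

$$0<\mu\le(1-1/H)^2\kappa\big(\ln(\Lambda/m)-1\big)-1.\tag{8}$$

Then $\mathbb EM\ge\mu+1$. Also $\mu\le\kappa H\le b\le H^2$ by Lemma 5.1.

The number of rounds in a phase has mean $H$ and second moment at most $2H^2$. At most $b$ requests are accepted per round, so $\|M\|_2\le\sqrt2\,Hb\lambda\le\sqrt2\,H^4$. The Cauchy–Schwarz inequality gives $1\le\mathbb E(M-\mu)^+\le\|M\|_2\Pr(M\ge\mu)^{1/2}$, and therefore

$$\Pr(M\ge\mu)\ge\frac1{2H^8}.\tag{9}$$

### C. Distribution of the Loads

We next show that (9) forces $b$ to lie far in the tail of a Poisson distribution of mean $\mu$. Let $Y_\nu$ be Poisson with mean $\nu$. For integers $x\ge0$ define

$$h(x,\nu)=\mathbb E(x+Y_\nu-b-1)^+,\qquad\Delta(x,\nu)=\Pr(x+Y_\nu\ge b+1).$$

Then $\Delta(x,\nu)=h(x+1,\nu)-h(x,\nu)=\partial h/\partial\nu$, and $\Delta$ is nondecreasing in both arguments. For $x\le b$ we claim that

$$h\le\nu,\qquad\Delta^2\le3h.\tag{10}$$

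The first inequality and the case $\nu=0$ are immediate. For $\nu>0$, put $k=b+1-x\ge1$. Since $h\ge\Pr(Y_\nu\ge k+1)$,

$$\Delta=\Pr(Y_\nu=k)+\Pr(Y_\nu\ge k+1)\le\Big(\frac{k+1}\nu+1\Big)h .$$

Multiplying by $\Delta\le\min(1,\nu/k)$ proves (10).

Between rounds, let $\nu=(\mu-M')^+$, where $M'$ is the part of $M$ accumulated so far. Let $\Phi$ be the average of $h(\text{load},\nu)$ over the live slots. Its initial value satisfies

$$\Phi_0=h(0,\mu)\ge\Pr(Y_\mu=b+2).$$

If $M\ge\mu$, its final value is zero.

Consider a round of phase $n$, conditioned on the past. Let $\bar\Delta$ be the average of $\Delta$ over the live slots at the start of the round. Let $\hat h$ and $\hat\Delta$ be the averages of $h$ and $\Delta$, at the same moment, over the sampled slots. Their means are $\Phi$ and $\bar\Delta$. Independence of the rows and (10) give

$$\operatorname{Var}\hat h\le\mu\Phi/m,\qquad\operatorname{Var}\hat\Delta\le3\Phi/m.\tag{11}$$

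Let $\Phi'$ be the value of $\Phi$ after the round. There are two cases.

- *The round is closing.* The sampled slots are removed, while $\nu$ and the other live loads are unchanged. Hence $\Phi-\Phi'=(\hat h-\Phi)/(n-1)$.
- *The round is not closing, and $\alpha\le b$ requests are accepted.* Raising the sampled loads increases $\Phi$ by at least $\alpha\hat\Delta/n$, because $h$ is convex in $x$. The average of $\Delta$ is then at most $\bar\Delta+1/n$. Lowering $\nu$ by at most $\alpha/n$ therefore decreases $\Phi$ by at most $(\alpha/n)(\bar\Delta+1/n)$. Whatever the algorithm does,
$$\Phi-\Phi'\le\frac bn\Big(|\hat\Delta-\bar\Delta|+\frac1n\Big).$$

Put $\Psi=\sqrt{m\Phi+1}$, so that $(\Psi-\Psi')^+\le m(\Phi-\Phi')^+/\Psi$. By (11) and $m<n$,

$$\mathbb E(\Psi-\Psi')^+\le\frac bn\cdot\frac{\sqrt{3m\Phi}+1}\Psi+\frac1H\cdot\frac{\sqrt{\mu m\Phi}}{(n-1)\Psi}\le\frac{3b+2\sqrt\mu/H}n .$$

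Each phase has $H$ rounds in expectation. The expected sum of all decreases of $\Psi$ is therefore at most $(3bH+2\sqrt\mu)\lambda\le4H^4$.

On the event $M\ge\mu$, this sum is at least $\sqrt{m\Phi_0+1}-1$. By (9) we get $\sqrt{m\Phi_0+1}-1\le8H^{12}$, which proves the following.

**Lemma 5.2:** *If $H\ge2$, $b\le H^2$, $m$ is an integer in $[H,d]$, and $\mu$ satisfies (8), then*

$$\Pr(Y_\mu=b+2)\le81H^{24}/m.$$

### D. Choosing the Number of Rows

From now on $\kappa\ge\kappa_0$ for a fixed $\kappa_0>0$, and $H$ is large. Implied constants depend only on $\kappa_0$. Put $\epsilon=\sqrt{\ln H/H}$, $\beta=B^*/s$ and $y=b+2$. We show that

$$b\ge(1-O(\epsilon))\beta.\tag{12}$$

By (4), $\kappa H\le\beta\le(\kappa+1)H$. By (3), $\beta=\kappa H$ when $d=1$. Lemma 5.1 thus gives (12) if $d=1$ or $\kappa>\sqrt H$. The claim is also clear if $y>\beta$. So assume $d\ge2$, $\kappa\le\sqrt H$ and $y\le\beta$. In particular $y\le H^2$.

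As $d\ge2$, the infimum $B^*$ is attained at some $z\in(0,1]$. Put

$$\lambda^*=\frac\beta{\kappa+z},\qquad\mu^*=\kappa\lambda^*,\qquad D=H-\lambda^* .$$

The derivative $B'(z)$ has the sign of $\ln\theta-\lambda^*$. Hence $\lambda^*\ge\ln\theta$, with equality if $z<1$. In both cases

$$\beta\ln(1+z/\kappa)=H-(1-z)\ln\theta=H-(1-z)\lambda^* .$$

Let $I(x,\nu)=x\ln(x/\nu)-x+\nu\ge0$ be the Poisson rate function. Since $\beta/\mu^*=1+z/\kappa$ and $\beta-\mu^*=z\lambda^*$, the last identity says that

$$I(\beta,\mu^*)=D .$$

It follows that $0\le D\le\ln d$. Take $m=\lfloor e^D\rfloor\le d$. We claim that

$$I(y,\mu^*)\ge D-O(\ln H).\tag{13}$$

If $m<H$, then $D=O(\ln H)$ and there is nothing to prove. Otherwise let $\mu=(1-1/H)^2\kappa(\lambda^*-1)-1$. We have

$$0\le\mu^*-\mu\le3\kappa+1,\qquad\mu^*\ge\frac{\kappa^2H}{\kappa+1},$$

so $\mu=(1-O(1/H))\mu^*>0$. Since $\ln(\Lambda/m)\ge\lambda^*$, condition (8) holds.

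Stirling's bound gives $\Pr(Y_\mu=y)\ge e^{-I(y,\mu)}/(e\sqrt y)$. Lemma 5.2 then yields

$$I(y,\mu)\ge\ln m-O(\ln H)\ge D-O(\ln H).$$

Moreover $y-\mu\le z\lambda^*+3\kappa+1=O(H)$, so

$$I(y,\mu)-I(y,\mu^*)=\int_\mu^{\mu^*}\frac{y-\nu}\nu\,d\nu\le\frac{\mu^*-\mu}\mu\,(y-\mu)=O(1).$$

This proves (13).

Finally, $\mu^*\le\kappa H\le y\le\beta$ by Lemma 5.1. On $[y,\beta]$, the function $I(\cdot,\mu^*)$ is nondecreasing and has second derivative at least $1/\beta$. Therefore

$$\frac{(\beta-y)^2}{2\beta}\le I(\beta,\mu^*)-I(y,\mu^*)=O(\ln H).$$

Since $\beta\ge\kappa_0H$, this gives (12).

### E. The Optimal Trade-off

It remains to set the parameters of the algorithms. Assume $\rho\le1-1/H$, and note that $s\le B^*/(\kappa_0H)$ by (4).

In Theorem 4.1 take $\sigma=1-1/H$. Then

$$U\le s+\frac{s(H+\ln H)}{\sigma\ln(1+1/\kappa)}=\Big(1+O\Big(\frac{\ln H}H\Big)\Big)B(1).$$

In Theorem 4.2 take $\eta=1/(2H)$, and let $z$ minimize $B$ on $[\epsilon,1]$. By (3), $B(\epsilon)\le(1+\epsilon/\kappa)B(z')$ for all $z'<\epsilon$, so $B(z)\le(1+\epsilon/\kappa)B^*$. Since $\ln(d\theta^z)\ge\epsilon H$, the term $2\ln(1/\eta)$ costs only a factor $1+O(\epsilon)$. Thus $U\le(1+O(\epsilon))B^*$.

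Together with Lemma 5.1 and (12), these estimates prove our main result.

**Theorem 5.3:** *Fix $\kappa_0>0$ and let $\Lambda\to\infty$. Uniformly over integers $1\le d\le\Lambda$, sizes $0<s\le1$ and revenue fractions $\kappa_0s\le\rho\le1-1/\ln\Lambda$,*

$$U_{\rm det}=\Big(1+O\Big(\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)\Big)\frac{s\ln\Lambda}{\ln(1+s/\rho)},$$

$$U_{\rm rand}=\Big(1\pm O\Big(\sqrt{\frac{\ln\ln\Lambda}{\ln\Lambda}}\Big)\Big)\inf_{0<z\le1}\frac{s\ln(d^{1-z}\Lambda^z)}{\ln(1+zs/\rho)} .$$

*The lower bounds hold with one location, one resource and single-VM requests for at most $d$ slots, not necessarily consecutive, at prices in $[1,\Lambda/d]$.*

We point out some special cases.

- **Small requests.** If $\rho$ is fixed and $s\to0$, both optima are $(1+o(1))\rho\ln\Lambda$ by (4). At $\rho=1-1/e$ the coefficient is about $0.632$, against $1$ in [1].
- **Large requests.** At $\rho=1-1/e$, the deterministic coefficient is about $0.858$ for $s=1/2$ and $1.054$ for $s=1$.
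- **Nearly all the revenue.** At $\rho=1-1/\ln\Lambda$, the deterministic optimum is $(1+o(1))\ln\Lambda$ for $s\to0$ and $(1+o(1))\log_2\Lambda$ for $s=1$.
- **When randomization helps.** The convex function $s\ln(d\theta^z)-B(1)\ln(1+z/\kappa)$ vanishes at $z=1$. It is negative somewhere in $(0,1)$ exactly when its derivative at $1$ is positive. Hence $B^*<B(1)$ if and only if
$$\frac{\ln\theta}{\ln\Lambda}>\frac1{(1+\kappa)\ln(1+1/\kappa)} .$$
In particular, for $\theta=1$ randomization does not improve the leading term.

## VI. Constraints on the Allocation

### A. Requests That Start in Order

Call an input *ordered* if capacities are constant over time, every $T(\ell)$ is an interval, and requests arrive in order of their starting times. This is the situation when there are no advance reservations.

On such an input, an earlier request that is active during $T(\ell)$ is also active in the first slot of $T(\ell)$. If any cell causes a rejection in Step 3 of Figure 2, then so does a cell in that first slot. The sum in (7) therefore needs to range only over those cells. The lower bounds carry over once slots are renamed as locations, because an input with a single slot is ordered.

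**Corollary 6.1:** *For ordered inputs, Theorem 4.2 and both formulas of Theorem 5.3 hold when $d$ bounds only the number of location–resource pairs used by a mapping.*

Suppose that this number is bounded and $\rho$ is fixed. Taking $z=\epsilon$ in (3) gives $U_{\rm rand}=(1+o(1))\rho\ln\Lambda$ for every $s\le1$. On these inputs randomization removes the entire leading-order cost of large requests.

### B. Maintaining Feasibility

We now require $U=1$, and suppose that $s\le K/H$ for a fixed $K$. The equation $B(z)=1$ is equivalent to $1/\rho=\Gamma(z)$, where

$$\Gamma(z)=\frac{(d\theta^z)^s-1}{sz}.$$

Let $\Gamma_0$ be $\Gamma(1)$ in the deterministic case and $\inf_z\Gamma(z)$ in the randomized case. Then $H\le\Gamma_0\le e^KH$. So Theorem 5.3 applies to every $\rho$ within a factor two of $1/\Gamma_0$, with $\kappa_0=1/(2Ke^K)$. For every $z\in(0,1]$,

$$\frac{\partial\ln B(z)}{\partial\ln\rho}=\frac{z/\kappa}{(1+z/\kappa)\ln(1+z/\kappa)}\in\Big[\frac\kappa{1+\kappa},\,1\Big].$$

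It follows that $B(1)$, respectively $B^*$, equals $1$ at $\rho=1/\Gamma_0$. It also follows that a relative change of order $\epsilon$ in $\rho$ absorbs the error terms of Theorem 5.3, in either direction.

**Corollary 6.2:** *Fix $K$, let $s\le K/\ln\Lambda$ and let $\Lambda\to\infty$. The best fraction of $Z^*$ that can be guaranteed without exceeding any capacity is $(1+o(1))/\Gamma(1)$ for deterministic algorithms and $(1+o(1))/\inf_{0<z\le1}\Gamma(z)$ for randomized algorithms.*

## VII. Related Work

The closest work is that of Hao et al. [1], from which we take the model, the placement rule and the three-step analysis of Section IV. Exponential prices for admission control go back to Awerbuch, Azar and Plotkin [2]. Buchbinder and Naor [3] developed the primal-dual treatment of bicriteria guarantees, including full throughput with $O(\log n)$ congestion for routing in $n$-node networks. Buchbinder and Gonen [4] treated limited supplies. Sun et al. [5] and Amidu et al. [6] obtained logarithmic ratios with departures and several resources when requests are logarithmically small. These guarantees are stated up to constant factors.

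Sharper constants are known for divisible requests or very large capacities. Ma and Simchi-Levi [7] solved the case in which an assignment uses one resource with several possible prices. Tröbst and Udwani [8] obtained the ratio $(1+o(1))\ln d$ for fractional hypergraph matching. Ekbatani et al. [9] and Chen et al. [10] obtained the optimal leading constant for jobs with varying rewards and durations. Our small-request limit $\rho\ln\Lambda$ is the bicriteria counterpart of these results. To our knowledge, the optimal constants for large indivisible requests that use many cells, and in particular the randomized formula, are new.

Several of our tools are borrowed. Section V-A adapts the standard rising-price arguments for online knapsack [11] and $k$-search [12]. The latter work already separates deterministic from randomized algorithms for a single resource. Figure 2 uses randomized rounding [13] with rejection on overflow, and Krysta and Vöcking [14] earlier combined such rounding with online prices. Hiding the optimal solution among requests whose cells are never used again resembles the integral lower bound in [8]. What Sections V-B to V-D add is the sampling of cells and the comparison of their loads with a Poisson distribution.

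## VIII. Conclusion

We have determined, to leading order, the capacity that deterministic and randomized online VM allocators need in order to earn a given share of the offline revenue, without assuming that requests are small. The second-order term of the randomized optimum is not determined here. Neither is the randomized optimum for single-location requests that reserve consecutive slots in advance, since the input of Section V-B uses either scattered slots or many locations.
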